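# The error exponent of deconvolution for random trains of positive spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite random train of positive spikes is blurred by a known point spread function and observed in white noise. We ask how accurately it can be recovered. The locations form either a Poisson process or a process with bounded independent counts in cells, such as one channel of a DNA sequencing trace. The heights are independent and bounded, with a piecewise continuous density. The point spread function is the $n$-fold convolution power of an even integrable kernel with a positive log-concave Fourier transform, a class that includes Gaussian, Lorentzian and Voigt peaks. The noise level is $e^{-n\lambda}$. For Poisson spikes we prove that the Bayes risk in a local Wasserstein distance is $e^{-nI(\lambda)+o(n)}$, and we give $I$ explicitly. For both kinds of process, apart from at most one value of $\lambda$, the same formula gives the smallest probability of exceeding a tolerance such as $e^{-\sqrt n}$. These exponents are attained by weighted nonnegative least squares, which uses no knowledge of the law of the spikes. For Poisson spikes and a fixed kernel of this class, the Bayes risk at noise level $\sigma$ is $\sigma^{1/2+o(1)}$.

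## 1 Introduction and background

Many instruments record point sources as a sum of overlapping peaks. If $\mu$ is the train of sources and $w$ is the shape of one peak, the record is $w*\mu$ plus noise, and deconvolution is the recovery of $\mu$. We take $w$ as known and the heights of the sources as positive.

Our starting point is the work of Li and Speed [11] on DNA sequencing. Diffusion widens the peaks along a trace, and repeated occurrences of one base eventually merge. They report that such runs account for most base-calling errors. Their asymptotic theory treats a fixed configuration of $p$ spikes, for which the parameters can be estimated at the usual rate. A long trace, however, contains dense blocks of every size, each occurring with some small frequency. Its error rate depends on how rare a block is and on how hard it is to resolve. We determine the resulting error exponent.

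Most later theory concerns the worst case. Donoho [6] showed that stability is governed by the largest number of spikes in a resolution cell. Stability bounds for positive spikes were proved under a bound on this number in [4, 12, 13], and for a given finite set of spikes in [5, 7]. Slawski and Hein [14] studied nonnegative least squares in the model of [11]. For a cluster of $p$ spikes and noise level $\sigma$ the sharp rate is $\sigma^{1/(2p-1)}$; see [1, 3], and [10, 17] for the analogous mixture problem. These guarantees deteriorate as the cluster size grows, and a Poisson process has clusters of every size. For random configurations, Wen et al. [16] study Bayes risks for small groups of close sources, and Tucci and Whiting [15] bound the conditioning of square random Vandermonde matrices.

We treat an infinite stationary train, in a limit where the number of spikes under a single peak tends to infinity. The answer is one formula, which takes as inputs the Fourier transform of the peak and the cumulant generating function of the spike counts. For example, take Poisson spikes of intensity $\rho$ and Gaussian peaks of standard deviation $s$. As $s\to\infty$ with $s^{-2}\log(1/\sigma)$ fixed, the logarithm of the Bayes risk is

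$$
-\max_{0\le\theta<1}\ \frac\theta2\Big\{\log\frac1\sigma-16\rho^2s^2\sum_{k=1,3,5,\dots}\frac1{(k-\theta)^2}\Big\}+o(s^2). \tag{1}
$$

Several of our tools are borrowed. Nonnegative test functions that vanish at the spikes are standard; see [7, 13]. We construct ours using the duality between subharmonic functions and Jensen measures [8], and estimate them with Baernstein's star function [2]. The analytic map in the lower bound is of the kind used by Gross [9]. Moving a cluster while nearly preserving its moments is the idea behind the lower bounds in [1, 3].

Section 2 gives the model and the main theorem. Section 3 describes the estimate and bounds its error. Section 4 shows that no estimate has a better exponent. Section 5 contains examples and discussion. The proofs are collected in the appendix.

## 2 The random spike-convolution model

Write $\mu=\sum_jA_j\delta_{\tau_j}$ and $\hat w(f)=\int w(t)e^{-2\pi ift}dt$. We assume the following throughout.

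1. The line is cut into cells of length $h$, with a uniform random offset. The cells receive independent copies of a nonconstant count $N$. Given the counts, the locations are independent and uniform in their cells. Either $N$ is Poisson, so that $\{\tau_j\}$ is a Poisson process, or $N$ is bounded, with largest value $N_{\max}$.
2. The heights are i.i.d. and independent of the locations. They have a piecewise continuous density on a bounded interval of positive numbers.
3. The kernel $w$ is real, even and integrable, with $\hat w=e^{-Q}$. Here $Q$ is finite, convex and differentiable away from $0$, and $Q(0)=0$.

After $n$ steps of broadening the point spread function is $w_n=w^{*n}$. We observe

$$
dZ(t)=(w_n*\mu)(t)\,dt+\sigma\,dB(t),\qquad t\in\mathbb R,\qquad \sigma=e^{-n\lambda}, \tag{2}
$$

where $B$ is an independent Brownian motion and $\lambda>0$ is fixed. Errors are measured by the local Wasserstein distance

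$$
d(\nu,\mu)=\sup\Big\{\int\varphi\,d(\nu-\mu):\ \varphi\text{ is 1-Lipschitz and supported in }[-1,1]\Big\}.
$$

By stationarity, the position of the window is immaterial.

Put $\Lambda(\theta)=h^{-1}\log Ee^{\theta N}$, so that $\rho=\Lambda'(0)$ is the mean density of spikes. In the Poisson case $\Lambda(\theta)=\rho(e^\theta-1)$, and we set $\theta_{\max}=1$. In the bounded case we set $\theta_{\max}=\infty$ and $\rho_{\max}=N_{\max}/h$.

For $0<v\le\pi/2$ let $U_v=\operatorname{arcsinh}(|X|\sin v)$, where $X$ is standard Cauchy. Its density on $t>0$ is

$$
k_v(t)=\frac2\pi\,\frac{\cosh t\,\sin v}{\sinh^2t+\sin^2v}=\frac4\pi\sum_{k\text{ odd}}e^{-kt}\sin kv, \tag{3}
$$

where sums over odd $k$ run over $1,3,5,\dots$. For $0\le\theta<\theta_{\max}$ define

$$
f_\theta(v)=E\Lambda'(\theta U_v),\qquad \bar Q(\theta)=\frac2\pi\int_0^{\pi/2}Q(f_\theta(v))\,dv .
$$

Thus $e^{-\bar Q(\theta)}$ is the geometric mean of $\hat w$ over the frequencies $f_\theta(v)$. The error exponent is

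$$
I(\lambda)=\sup_{0\le\theta<\theta_{\max}}\ \frac\theta2\,\{\lambda-\bar Q(\theta)\}. \tag{4}
$$

Finally, fix a tolerance $\eta_n=e^{-o(n)}$ that tends to zero faster than every power of $n$, for instance $e^{-\sqrt n}$.

**Theorem 2.1** *Assume conditions 1–3, and in the bounded case assume $\lambda\ne Q(\rho_{\max})$. The infima below are over all estimates based on (2).*

1. *We have $\ -n^{-1}\log\inf_{\hat\mu}P\{d(\hat\mu,\mu)>\eta_n\}\to I(\lambda)$.*
2. *Suppose the supremum in (4) is attained at some $\theta\le1$, as it always is for Poisson spikes. Then $\ -n^{-1}\log\inf_{\hat\mu}E\,d(\hat\mu,\mu)\to I(\lambda)$.*

*The estimate of Algorithm 3.1 attains both limits.*

The function $\bar Q$ is continuous and nondecreasing, with $\bar Q(0)=Q(\rho)$. So $I(\lambda)>0$ exactly when $\lambda>Q(\rho)$. As $\theta\to\theta_{\max}$, it tends to $\infty$ in the Poisson case and to $Q(\rho_{\max})$ in the bounded case. In the latter case $I$ is therefore finite below $Q(\rho_{\max})$ and infinite above it.

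There is also a consequence for peaks of fixed width.

**Corollary 2.1** *Assume conditions 1–3 with Poisson spikes. Keep the point spread function equal to $w$ and let $\sigma\to0$. Then $\inf_{\hat\mu}E\,d(\hat\mu,\mu)=\sigma^{1/2+o(1)}$, and Algorithm 3.1, with $w$ in place of $w_n$, attains this rate.*

## 3 The nonnegative least squares estimate

Let $g_0(t)=e^{-\pi t^2}$, $\kappa=g_0*w_n$ and $\|g\|_*^2=\int g(t)^2(1+t^2)^{-1}dt$.

**Algorithm 3.1** *Weighted nonnegative least squares.*

1. Smooth the data: $z(t)=\int g_0(t-s)\,dZ(s)$.
2. Take for $\hat\mu$ a finite positive measure that minimizes $\|z-\kappa*\nu\|_*$ over such measures $\nu$, to within $\sigma$.

Any measurable choice in step 2 will do. For another window, translate the weight.

Write $z=\kappa*\mu+\sigma z_0$, where $z_0$ is a stationary Gaussian process that does not depend on $n$. By stationarity $\||\kappa|*\mu\|_*<\infty$ almost surely. Comparing $\hat\mu$ with the restrictions of $\mu$ to large intervals gives

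$$
\delta:=\|\kappa*(\hat\mu-\mu)\|_*\le\sigma(1+2\|z_0\|_*). \tag{5}
$$

The analysis uses only (5) and the positivity of $\hat\mu$. We need the notation

$$
M=\int\frac{d\mu(t)}{1+t^2},\qquad \Delta(x)=\min\{1,\min_j|x-\tau_j|\},\qquad \Phi_b(y)=\sup_{|f|\le b}\{2\pi fy-Q(f)\}.
$$

All $o(n)$ terms below are deterministic.

**Proposition 3.1** *Let $0<\theta<\theta_{\max}$ and $0<\varepsilon<\min(1,1/\lambda)$. Put $\gamma=0$ if $\theta<1$ and $\gamma=3\theta N_{\max}$ otherwise. There are constants $b,y_0$ with $2\pi y_0\ge Q'(b)$, and for large $n$ a random entire function $F$ of exponential type at most $2\pi b$, with the following properties.*

1. *On the real line $0\le F\le1$, and $\int F\,d\mu\le\sigma M$. For $|\operatorname{Im}t|\le ny_0$,*
$$|F(t)|\le e^{2\varepsilon n}e^{n\Phi_b(\operatorname{Im}t/n)}(1+|t|)^{-3}.$$
2. *If $|\operatorname{Re}t|\le1$ and $|\operatorname{Im}t|\le2n^{1/4}$, then $|F(t)|\ge e^{-o(n)}F(\operatorname{Re}t)$. If also $|\operatorname{Im}t|\ge n^{1/4}$, then $|F(t)|\ge e^{-o(n)}\max_{[-1,1]}F$.*
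3. *Uniformly in $x\in[-1,1]$ and $s\ge0$,*
$$E[\Delta(x)^\gamma;\,F(x)<e^{-ns}]\le e^{-n\theta(s-\bar Q(\theta)-\varepsilon)/2+o(n)}+e^{-n/\varepsilon}.$$

The next result says that the error is controlled by the set where $F$ is small.

**Proposition 3.2** *With this $F$,*

$$
d(\hat\mu,\mu)\le e^{2\varepsilon n+o(n)}\,(M+\delta/\sigma)\,S,\qquad S=\int_{-1}^1\min\Big\{1,\frac\sigma{F(x)}\Big\}dx .
$$

**Theorem 3.1** *For Algorithm 3.1,*

$$
\limsup\frac1n\log P\{d(\hat\mu,\mu)>\eta_n\}\le-I(\lambda),\qquad
\limsup\frac1n\log E\,d(\hat\mu,\mu)\le-\sup_{0\le\theta<1}\frac\theta2\{\lambda-\bar Q(\theta)\}.
$$

The frequencies $f_\theta(v)$ come from the following inequality for logarithmic potentials.

**Lemma 3.1** *Let $\ell(z)=\log|2\sin(\pi z/K)|$ on the cylinder $\mathbb C/K\mathbb Z$. Let $\omega$ be a compactly supported probability measure on the cylinder, symmetric about the real axis, with $\ell*\omega$ continuous. Suppose $u\ge0$ and $W=\ell*\omega-\ell+u\ge0$ everywhere. Let $q(v)$ be the $(\frac12+\frac v\pi)$-quantile of $\operatorname{Im}z$ under $\omega$, and put $t_0=u+\frac\pi K\int|\operatorname{Im}z|\,d\omega$. Then for $0<\theta<\theta_{\max}$,*

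$$
\int_0^K\Lambda(\theta W(x))\,dx\le\theta Ku\,E\Lambda'(\theta(t_0+U_{\pi/2}))+2\theta\int_0^{\pi/2}q(v)\,E\Lambda'(\theta(t_0+U_v))\,dv .
$$

## 4 Dense blocks and the lower bound

**Theorem 4.1** *Under the assumptions of Theorem 2.1,*

$$\liminf\frac1n\log\inf_{\hat\mu}P\{d(\hat\mu,\mu)>\eta_n\}\ge-I(\lambda).$$

Since $E\,d\ge\eta_nP\{d>\eta_n\}$, Theorems 3.1 and 4.1 together prove Theorem 2.1.

The blocks that give the lower bound are explicit. For $0<\theta<\theta_{\max}$ put

$$
q(v)=\frac{Q'(f_\theta(v))}{2\pi},\qquad
\psi(\zeta)=\frac4\pi\sum_{k\text{ odd}}\zeta^k\int_0^{\pi/2}q(v)\sin kv\,dv,\quad|\zeta|<1. \tag{6}
$$

Then $\operatorname{Im}\psi$ is the Poisson integral of the bounded function $q$, extended by $q(\pi-v)=q(v)=-q(-v)$. Unless $q\equiv0$, it is positive in the upper half of the disc, and so $\psi'>0$ on $(-1,1)$. Define

$$V(\psi(\zeta))=-\log|\zeta|,\qquad-1<\zeta<1,$$

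and set $V=0$ elsewhere on the line. If $q\equiv0$, set $V\equiv0$.

The blocks have density close to $\Lambda'(\theta V(t/n))$ near $t$, with $\theta$ just above the maximizer in (4). We show that the spikes of such a block can be moved together without a detectable change in the data.

## 5 Examples and discussion

### 5.1 Poisson spikes

By (3), $f_\theta(v)=\frac{4\rho}\pi\sum_{k\text{ odd}}\frac{\sin kv}{k-\theta}$. For a Gaussian peak of standard deviation $s$ we have $nQ(f)=2\pi^2s^2f^2$. For a Lorentzian peak of half-width $s$ we have $nQ(f)=2\pi s|f|$. Parseval's identity and termwise integration give, respectively,

$$
n\bar Q(\theta)=16\rho^2s^2\sum_{k\text{ odd}}\frac1{(k-\theta)^2},\qquad
n\bar Q(\theta)=\frac{16\rho s}\pi\sum_{k\text{ odd}}\frac1{k(k-\theta)} .
$$

The first expression proves (1). For a Voigt peak the two expressions are added, each with its own width.

### 5.2 One channel of a sequencing trace

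Let $h$ be the spacing between bases, and let $N$ be Bernoulli with mean $1/4$. For Gaussian peaks the exponent has three ranges.

| $\log(1/\sigma)$ | $I(\lambda)$ |
|---|---|
| at most $\pi^2s^2/(8h^2)$ | zero |
| between $\pi^2s^2/(8h^2)$ and $2\pi^2s^2/h^2$ | positive and finite |
| above $2\pi^2s^2/h^2$ | infinite |

At a given noise level, the peak widths at the two transitions differ by a factor of four. In the middle range the profile of Section 4 occupies a cell with probability $e^{\theta V}/(3+e^{\theta V})$, which tends to one at its centre. So stretches that are nearly runs of one base suffice to produce the whole error exponent. This agrees with the experience reported in [11].

### 5.3 Scope

The results are accurate to factors $e^{o(n)}$, and they assume that the baseline is known. Condition 3 excludes kernels of finite support, including truncated Gaussians. The upper bound on the probability of error holds for every tolerance larger than $\eta_n$, but we do not prove the lower bound for a fixed tolerance. For bounded counts, we do not determine the exponent of the mean error when (4) has no maximizer $\theta\le1$.

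## 6 Appendix

We use the following result, transferred from an annulus to the cylinder by $z\mapsto e^{2\pi iz/K}$.

**Theorem 6.1** (Baernstein [2, Theorem A′]) *Let $g=g_1-g_2$, with $g_1,g_2$ subharmonic on $\mathbb C/K\mathbb Z$. For $0\le\xi\le K/2$ let $g^*(\xi,y)$ be the supremum of $\int_Eg(x+iy)\,dx$ over sets $E\subset[0,K]$ of measure $2\xi$. Then $g^*(\xi,y)+\int_0^Kg_2(x+iy)\,dx$ is continuous on $[0,K/2]\times\mathbb R$ and subharmonic in its interior.*

### Proof of Lemma 3.1

Since $\int_0^K\ell(x+iy)\,dx=\pi|y|$,

$$
m(y):=\int_0^KW(x+iy)\,dx=Ku+\pi\int|y-\operatorname{Im}z|\,d\omega-\pi|y|\ \le\ m(0)=Kt_0 .
$$

Hence $W_0=(W-t_0)_+$ vanishes somewhere on every horizontal circle. Write $W_0=\max(\ell*\omega+u-t_0,\ell)-\ell$. Theorem 6.1 shows that $G(\xi,y)=W_0^*(\xi,y)+\pi|y|$ is subharmonic for $0<\xi<K/2$.

Extend $W_0^*$ and $G$ to be constant in $\xi$ for $\xi\ge K/2$. The function $G(K/2,y)$ is convex in $y$, being a circular integral of a subharmonic function. Fix $\epsilon>0$. Since $W_0$ is continuous at its zeros, near any point of the line $\xi=K/2$ we have

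$$G(\xi,y)+\epsilon|\xi-K/2|\ge G(K/2,y),$$

with equality on that line. The left side therefore has the local submean property there. Letting $\epsilon\to0$, we see that $G$ is subharmonic for all $\xi>0$.

For $|v|\le\pi/2$ put

$$
H_0(v)=\min_y\{m(y)+\pi|y|-2vy\}=Ku+2\int_{|v|}^{\pi/2}q .
$$

For $|v|<\pi/2$ the minimum is attained at $y=q(v)$. Let $H(t,v)$ be the bounded harmonic function on the half-strip $t>0$, $|v|<\pi/2$, equal to $H_0$ on the base and to $0$ on the sides.

The function $H$ is positive and even in $v$. It is also concave in $v$. Indeed, $H_0$ is an increasing limit of concave functions vanishing at $\pm\pi/2$, and for such data $-H_{vv}$ is the Poisson integral of a positive measure. By harmonicity $H$ is convex in $t$, and it decreases strictly to $0$. Expanding in $e^{-kt}\cos kv$ for odd $k$, and using (3), we obtain

$$
-H_t(t,0)=Ku\,k_{\pi/2}(t)+2\int_0^{\pi/2}q(v)k_v(t)\,dv. \tag{7}
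$$

Set $\xi=-H_t/2>0$ and $y=-H_v/2$. Then $\xi-iy$ is analytic in $t+iv$, and $tH_t+vH_v-H$ is harmonic. Consequently

$$\Gamma(t,v)=G(\xi,y)-2t\xi-2vy-H$$

is subharmonic on the half-strip. Evenness and concavity give

$$\pi|y|-2vy=|H_v|\,(\pi/2-|v|)\le H.$$

Thus $\Gamma\le W_0^*(\xi,y)\le m(0)$.

At a point of either side, $\xi\to0$ and $y$ stays bounded, so $\limsup\Gamma\le0$. At a point $v$ of the base where $q$ is continuous, $y\to q(v)$ by the convergence of derivatives of concave functions. There $\limsup\Gamma\le0$, because $G\le m(y)+\pi|y|$ and by the definition of $H_0$. Only countably many boundary points remain, so the extended maximum principle gives $\Gamma\le0$.

On $v=0$ we have $y=0$. For any $t'\ge0$, convexity gives

$$
W_0^*(\xi(t,0),0)-2t'\xi(t,0)\le H(t,0)+H_t(t,0)(t'-t)\le H(t',0).
$$

Any positive $\xi$ not of the form $\xi(t,0)$ satisfies $\xi\ge\xi(0+,0)$. For it the same bound follows from $W_0^*\le m(0)=H(0,0)$. Taking the supremum over $\xi$,

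$$\int_0^K(W(x)-t_0-t')_+\,dx\le H(t',0).$$

Finally, convexity of $\Lambda$ gives

$$\Lambda(\theta W)\le\theta\Lambda'(\theta t_0)W+\int_0^\infty\theta^2\Lambda''(\theta(t_0+t))\,(W-t_0-t)_+\,dt.$$

Integrate in $x$, using $\int_0^KW=H(0,0)$. By Tonelli's theorem the result is at most $\int_0^\infty\theta\Lambda'(\theta(t_0+t))(-H_t(t,0))\,dt$. Now apply (7). ∎

### Proof of Proposition 3.1

**1. Constants.** Choose $u_0>0$ so small that $\tilde f(v)=E\Lambda'(\theta(2u_0+U_v))$ satisfies

$$\frac2\pi\int_0^{\pi/2}Q(\tilde f(v))\,dv\le\bar Q(\theta)+\varepsilon.$$

Put $b=\tilde f(\pi/2)+2\ge\rho+2$, $y_0=1+Q'(b)/(2\pi)$ and $\Phi=\Phi_b$. The function $\Phi$ is even, Lipschitz and nonnegative, with $\Phi(0)=0$.

Take $K\ge y_0$ so large that

$$\pi(y_0+1)/K\le u_0\min\{1,1/(2\rho)\},\qquad 8e/(\varepsilon K)\le\varepsilon/y_0.$$

We enlarge $K$ once more at the end. The letter $c$ denotes positive constants independent of $K$.

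**2. Construction.** Let $D=\lfloor(b-1)Kn\rfloor$, and let $a_1,\dots,a_p$ be the points $\tau_j/n$ in $[-K/2,K/2)$. If $p>D$, put $F=0$. By Chernoff's bound this has probability at most $e^{-cKn}$.

Otherwise choose further points $a_{p+1},\dots,a_D$ in

$$\mathcal A=\{a:\ |\operatorname{Re}a|\le K/2,\ |\operatorname{Im}a|\le y_0+1,\ |a|\ge n^{-1/2}\}$$

and form

$$
F_0(t)=C_0\prod_{k=1}^D4\sin\frac{\pi(t/n-a_k)}K\,\sin\frac{\pi(t/n-\bar a_k)}K .
$$

Here $C_0>0$ is chosen so that the maximum of $|F_0(nz)|e^{-n\Phi(\operatorname{Im}z)}$ over $|\operatorname{Im}z|\le y_0$ equals one. Write $F_0=F_1F_2$, where $F_1$ is the product of the first $p$ factors. Choose the further points, measurably, so that $F_2(0)$ is at least half its supremum. Put

$$
F(t)=F_0(t)\Big(\frac{\sin\alpha t}{\alpha t}\Big)^{2m},\qquad\alpha=\frac{2e}{Kn},\quad m=\lceil n/\varepsilon\rceil .
$$

We have $2m\alpha\le\varepsilon/y_0$ and $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. These give the type and the growth bound in property 1. The function $F$ vanishes at the spikes with $|\tau_j|<Kn/2$. At the others it is at most $e^{2-2m}(\alpha\tau_j)^{-2}\le\sigma/(1+\tau_j^2)$. This proves property 1.

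On the rectangle in property 2, $\log|F_2|$ varies by $O(n^{3/4})$ for every choice of the further points. The reason is that its $O(n)$ zeros per period are at distance at least $\sqrt n$ from the origin. The last factor of $F$ tends to one there. Also $|F_1(t)|\ge F_1(\operatorname{Re}t)$, and $|F_1'/F_1|=O(n^{3/4})$ where $|\operatorname{Im}t|\ge n^{1/4}$. Property 2 follows.

The same estimate shows that, for $x\in[-1,1]$, $F(x)$ is at least $e^{-o(n)}$ times the value of $F_0(x)$ for any other choice of the further points.

**3. Duality.** Fix $x\in[-1,1]$. Let $\ell_n=\max(\ell,-\frac14\log n)$, which has Lipschitz constant $O(n^{1/4})$. We have $\ell_n=\ell*\omega_n$, where the Riesz measure $\omega_n$ is a symmetric probability measure supported within $O(n^{-1/4})$ of $0$.

For a probability measure $\omega$ on $|\operatorname{Im}z|\le y_0$, symmetric about the real axis, put

$$
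V_\omega(a)=(\ell_n*\omega)(a)-\ell(a-x/n),\qquad u_\omega=-\inf V_\omega,\qquad W_\omega=V_\omega+u_\omega .
$$

Outside $|\operatorname{Im}a|<y_0+1$, the function $V_\omega$ is harmonic, and it tends to $0$ at both ends of the cylinder. So $0\le u_\omega=O(\log n)$, and the infimum is attained in $|\operatorname{Im}a|\le y_0+1$. Moving a point with $|a|<n^{-1/2}$ to $3n^{-1/2}$ raises $V_\omega$ by at most $O(n^{-1/4})$. Hence

$$\min_{\mathcal A}V_\omega\le-u_\omega+O(n^{-1/4}).$$

Since $\ell\le\ell_n$, every choice of the further points satisfies

$$
-\log F_0(x)\le\max_{|\operatorname{Im}z|\le y_0}\Big[\sum_{k=1}^D\{\ell_n(z-a_k)+\ell_n(\bar z-a_k)-2\ell(a_k-x/n)\}-n\Phi(\operatorname{Im}z)\Big].
$$

Replace the sum over $k>p$ by $D-p$ times an integral against a probability measure on $\mathcal A$. The kernel is continuous on a product of compact sets. By the minimax theorem, some such measure makes the right side equal to

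$$\max_\omega\Big[2\sum_{j\le p}V_\omega(a_j)+2(D-p)\min_{\mathcal A}V_\omega-n\int\Phi(\operatorname{Im}z)\,d\omega\Big].$$

Draw the further points independently from this measure. The summands are $O(\log n)$. Hoeffding's inequality on a $1/n$-net of values of $z$ shows that, for some draw, the sum is within $o(n)$ of its mean uniformly in $z$. Therefore, on $\{p\le D\}$,

$$
-\log F(x)\le\sup_\omega J(\omega)+o(n),\qquad
J(\omega)=2\sum_{j\le p}W_\omega(a_j)-2Du_\omega-n\int\Phi(\operatorname{Im}z)\,d\omega. \tag{8}
$$

Group the measures $\omega$ according to whether $u_\omega\le u_0$, and according to the values, to within $n^{-1/4}$, of the following three quantities:

- the number $u_\omega$;
- the number $\int\Phi\,d\omega$;
- the function $\ell_n*\omega$ on the real circle, in the supremum norm.

By the usual entropy bound for Lipschitz functions there are $e^{O(\sqrt n)}$ groups. On $\{p\le D\}$, $J$ varies by $O(n^{3/4})$ within a group. So it suffices to bound the upper tail of $J(\omega)$ uniformly over fixed $\omega$, and to take a union bound.

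**4. Exponential moments.** Let $g=\vartheta(V_\omega+u)$, where $0\le u\le u_0$ and $0<\vartheta<\theta_{\max}$. With $\gamma$ defined from $\vartheta$ as in the statement, we claim that

$$
\log E\Big[\Delta(x)^\gamma\exp\sum_{j\le p}g(a_j)\Big]\le n\int_0^K\Lambda(g)+o(n). \tag{9}
$$

For Poisson spikes this is Campbell's formula.

For bounded counts, condition on the offset. At most three cells meet $(x-h,x+h)$. A spike in one of them contributes a factor at most $C(n/|\tau_j-x|)^\vartheta$. Together with $\Delta(x)^\gamma$, these cells contribute $O(\log n)$ to the left side. The two end cells contribute at most $O(1)$. Every other cell contributes at most $h\Lambda(\sup g)$, with the supremum taken over the rescaled cell. Now $\Lambda$ is Lipschitz, the total variation of $g$ over these cells is $O(n^{1/4})$, and $g\ge-O(\log n)$ everywhere. This gives (9).

Suppose first that $u_\omega\le u_0$. Apply Lemma 3.1 to a real translate of $\omega*\omega_n$, for which $t_0\le2u_0$. Since $2\pi q\tilde f\le\Phi(q)+Q(\tilde f)$,

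$$
\int_0^K\Lambda(\theta W_\omega)\le\theta Ku_\omega(b-2)+\frac\theta2\Big\{\int\Phi\,d\omega+\bar Q(\theta)+\varepsilon+o(1)\Big\}.
$$

By (9),

$$E[\Delta(x)^\gamma e^{\theta J(\omega)/2}]\le e^{n\theta(\bar Q(\theta)+\varepsilon)/2+o(n)}.$$

Markov's inequality gives the first term in property 3.

Suppose next that $u_\omega>u_0$. On $\{p\le D\}$,

$$J(\omega)/2\le J':=\sum_{j\le p}(V_\omega(a_j)+u_0)-Du_0.$$

On the real circle the mean of $V_\omega$ is at most $\pi(y_0+1)/K$. The mean of $e^{|V_\omega|/4}$ is bounded by an absolute constant. This follows from Jensen's and Schwarz's inequalities, since $|\sin|^{-1/2}$ is integrable. Also $\Lambda(t)\le\rho t+Ct^2e^{|t|}$. For a small fixed $\vartheta$, (9) therefore gives

$$
\log Ee^{\vartheta J'}\le Kn(-\vartheta u_0/2+C\vartheta^2)+o(n)\le-cKn .
$$

So these measures $\omega$, together with the event $p>D$, contribute probability at most $e^{-cKn+o(n)}$. Taking $cK\ge2/\varepsilon$ completes the proof. ∎

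### Proof of Proposition 3.2

Let $G$ be entire of type at most $2\pi b$, with

$$|G(t)|\le Le^{n\Phi_b(\operatorname{Im}t/n)}(1+|t|)^{-3}\quad\text{for }|\operatorname{Im}t|\le ny_0.$$

We first show that

$$
\Big|\int G\,d(\hat\mu-\mu)\Big|\le CnL\delta. \tag{10}
$$

By the Paley–Wiener theorem, $\hat G$ is supported in $[-b,b]$. For $0<|f|\le b$, move the line of integration to $\operatorname{Im}t=-nQ'(f)/(2\pi)$. This gives $|\hat G(f)|+|\hat G'(f)|\le CLe^{-nQ(f)}$. Thus $\hat g=\hat Ge^{nQ}/\hat g_0$ has Sobolev $H^1$ norm at most $CnL$, and $G=\kappa*g$. So $\int G\,d(\hat\mu-\mu)=\int g\cdot\kappa*(\hat\mu-\mu)\,dt$, and Schwarz's inequality proves (10).

Applying (10) to $2\{\sin(t/n)/(t/n)\}^4$ gives

$$
(\hat\mu+\mu)[-1,1]\le Cn^4(M+\delta). \tag{11}
$$

Now let $\varphi$ be 1-Lipschitz and supported in $[-1,1]$. Let $\mathcal G=\{x\in[-1,1]:F(x)\ge\sigma\}$. Its complement in $[-1,1]$ has measure at most $S$. Define

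$$\varphi_1(x)=\int_{-\infty}^x(\varphi'-c_0)1_{\mathcal G},$$

where $c_0$ is the mean of $\varphi'$ over $\mathcal G$. If $\mathcal G$ is null, put $\varphi_1=0$. Then $\varphi_1$ is 2-Lipschitz and supported in $[-1,1]$, and $|\varphi-\varphi_1|\le2S$. By (11), it remains to treat $\varphi_1$, and we may assume that $\mathcal G$ is not null.

Let $\chi$ be 1-Lipschitz with values in $[0,1]$, equal to $1$ for $|y|\le n^{1/4}$ and to $0$ for $|y|\ge2n^{1/4}$. Put $\tilde\varphi(x+iy)=\varphi_1(x)\chi(y)$ and

$$
T(z)=\frac1\pi\iint\frac{\bar\partial\tilde\varphi(s)}{F(s)(z-s)}\,dx\,dy,\qquad s=x+iy .
$$

By property 2, $F$ has no zeros on the support of $\bar\partial\tilde\varphi$. The part of $T$ involving $\varphi_1'$ is at most

$$e^{o(n)}\int_{\mathcal G}\frac1{F(x)}\log\Big(2+\frac{n^{1/4}}{|x-\operatorname{Re}z|}\Big)dx.$$

Split the integral at $|x-\operatorname{Re}z|=\sigma$ and use $S\ge2\sigma$. This bounds it by $e^{o(n)}S/\sigma$. The part involving $\chi'$ is at most $e^{o(n)}/\max_{[-1,1]}F$, which has the same bound. So $|T|\le L_1$ on $\mathbb C$, where $1\le L_1=e^{o(n)}S/\sigma$.

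Since $\bar\partial T=\bar\partial\tilde\varphi/F$, the function $G=\tilde\varphi-FT$ is entire. It satisfies the hypotheses of (10) with $L=e^{2\varepsilon n+o(n)}L_1$. On the real line, $|G-\varphi_1|\le L_1F$. By positivity of $\hat\mu$ and $\mu$,

$$
\Big|\int\varphi_1\,d(\hat\mu-\mu)\Big|\le\Big|\int G\,d(\hat\mu-\mu)\Big|+L_1\Big|\int F\,d(\hat\mu-\mu)\Big|+2L_1\int F\,d\mu .
$$

Property 1 and (10) finish the proof. ∎

### Proof of Theorem 3.1

By (5) and condition 1, $M+\delta/\sigma$ has an exponential moment bounded uniformly in $n$. The event that it exceeds $n^2$ thus contributes $O(e^{-cn^2})$ to both quantities. Off this event, $d\le e^{2\varepsilon n+o(n)}S$.

For $\theta<1$, property 3 gives

$$
E\min\{1,\sigma/F(x)\}\le\sigma+\int_\sigma^1P\{F(x)<\sigma/r\}\,dr\le e^{-n\theta(\lambda-\bar Q(\theta)-\varepsilon)/2+o(n)}+e^{-n/\varepsilon}.
$$

Integrate over $x$ and let $\varepsilon\to0$. This proves the second assertion.

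For the first, let $\theta<\theta_{\max}$ and $4\varepsilon<\lambda$. If $d>\eta_n$, then $S\ge e^{-3\varepsilon n}$ for large $n$. The points where $F\ge\sigma e^{4\varepsilon n}$ contribute $O(e^{-4\varepsilon n})$ to $S$. For bounded counts, so do the points where $\Delta<e^{-4\varepsilon n}$. In both cases, therefore,

$$\int_{-1}^1\Delta(x)^\gamma\,1\{F(x)<\sigma e^{4\varepsilon n}\}\,dx\ge\tfrac12e^{-(3+4\gamma)\varepsilon n}.$$

Apply Markov's inequality and property 3 with $s=\lambda-4\varepsilon$. Then let $\varepsilon\to0$ and optimize over $\theta$. ∎

### Proof of Theorem 4.1

We may assume $I(\lambda)<\infty$.

**1. Choice of $\theta$.** The function $\Psi(\theta)=\theta\bar Q(\theta)$ is continuously differentiable, and $\theta\lambda-\Psi(\theta)\to-\infty$ as $\theta\to\theta_{\max}$. Let $\theta_*$ be the largest maximizer of $\theta\lambda-\Psi(\theta)$.

For $0<\theta<\theta_{\max}$ take $q,\psi,V$ from Section 4. Put $\Phi=\Phi_\infty$ and $\bar\Phi=\frac2\pi\int_0^{\pi/2}\Phi(q)\,dv$. By (3) and (6), the set $\{V>t\}$ has length $2\psi(e^{-t})=2\int_0^{\pi/2}q(v)k_v(t)\,dv$. Hence, for every $\theta'\in[0,\theta_{\max})$,

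$$
2\int\Lambda(\theta'V)\,dx-\theta'\bar\Phi=\frac{2\theta'}\pi\int_0^{\pi/2}\{2\pi qf_{\theta'}-\Phi(q)\}\,dv\le\Psi(\theta'),
$$

with equality at $\theta'=\theta$. The left side is convex in $\theta'$. It follows that $\Psi$ is convex and that

$$
\Psi'(\theta)=2\int V\Lambda'(\theta V)-\bar\Phi,\qquad
C(\theta):=\int\{\theta V\Lambda'(\theta V)-\Lambda(\theta V)\}=\frac{\theta\Psi'(\theta)-\Psi(\theta)}2 .
$$

For $\theta>\theta_*$ we have $\Psi'(\theta)>\lambda$, and in particular $q\not\equiv0$. As $\theta\downarrow\theta_*$, $C(\theta)\to I(\lambda)$. So it suffices to fix $\theta>\theta_*$ and prove the bound with $C(\theta)$ in place of $I(\lambda)$.

**2. The block.** For $r<1$ let $V_1=\min\{(1-r)^{-1},(V+2\log r)_+\}$. This function is continuous and compactly supported, and it increases to $V$ as $r\to1$. Fix $r$ and $c_1>0$ with

$$2\int V_1\Lambda'(\theta V_1)-\bar\Phi>\lambda+2c_1.$$

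Condition on the offset. The block consists of the cells that meet $n\cdot\operatorname{supp}V_1$. Let $N_k$ be their counts and $p$ their total. Let $v_k$ be the value of $V_1(\cdot/n)$ at the centre of the $k$th cell.

Tilt the law of each $N_k$ by $e^{\theta v_kN_k}$. By Chebyshev's inequality, the following event has tilted probability bounded away from zero:

- $p\le C_1n$, for a suitable constant $C_1$;
- the cell containing $0$ is occupied;
- $\sum v_kN_k$ is within $n^{2/3}$ of its tilted mean, which is $n\int V_1\Lambda'(\theta V_1)+o(n)$.

The function $t\Lambda'(t)-\Lambda(t)$ increases for $t\ge0$. Undoing the tilt, the event therefore has probability at least $e^{-nC(\theta)-o(n)}$. Condition further on counts in this event and on all spikes outside the block.

**3. An undetectable direction.** Write the locations in the block as $\tau_j=n\psi(r\zeta_j)$. For large $n$ the $\zeta_j$ lie in a fixed compact subinterval of $(-1,1)$. Let

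$$\beta(\zeta)=\prod_{j=1}^p\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$

Let $\Theta$ be analytic in the disc and real on $(-1,1)$, with $\operatorname{Re}\Theta$ the Poisson integral of $\Phi(\operatorname{Im}\psi(re^{iv}))$. By Jensen's inequality, $\Theta(0)\le\bar\Phi$.

Let $G=w_n*g$ with $\|g\|_2=1$, and put $y_1=\max_{|\zeta|\le r}|\operatorname{Im}\psi(\zeta)|$. By the strong maximum principle, $2\pi y_1<\sup Q'$. So for $|y|\le y_1$,

$$
|G(x+iny)|^2\le\int e^{2n(2\pi fy-Q(f))}df\le e^{2(n-1)\Phi(y)}\int e^{2(2\pi fy-Q(f))}df\le Ce^{2n\Phi(y)} .
$$

Integrate $G(n\psi(r\zeta))e^{-n\Theta(\zeta)}\beta(\zeta)^{-2}$ over circles that tend to the unit circle. The residue theorem gives

$$
\Big|\sum_jc_j\{G'(\tau_j)+b_jG(\tau_j)\}\Big|\le C,\qquad
c_j=\frac{nr\psi'(r\zeta_j)\,e^{-n\Theta(\zeta_j)}}{\beta'(\zeta_j)^2}>0. \tag{12}
$$

Here $b_j$ is real. It is the logarithmic derivative of $e^{-n\Theta}(\zeta-\zeta_j)^2\beta^{-2}$ at $\zeta_j$, divided by $nr\psi'(r\zeta_j)$.

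For a spike $j$ in the central cell, $\zeta_j=O(1/n)$. The function $\log|(1-\zeta\zeta')/(\zeta-\zeta')|$ is uniformly continuous on our compact set once it is truncated at $(1-r)^{-1}$. At $\zeta'=0$ the truncated function is at least $V_1(\psi(r\zeta))$. Hence

$$
\log c_j\ge2\sum v_kN_k-n\bar\Phi-o(n)\ge n(\lambda+c_1), \tag{13}
$$

wherever the spikes lie within their cells.

Consider the vector field on locations and heights given by

$$
\dot\tau_j=\frac{c_j}{A_j\sum_ic_i},\qquad\dot A_j=\frac{b_jc_j}{\sum_ic_i}.
$$

Along it, $\frac d{dt}\int G\,d\mu$ is the sum in (12) divided by $\sum_ic_i$. By (13) and duality, $w_n*\mu$ moves in $L^2$ with speed at most $\sigma$ for large $n$.

**4. The flow.** Fix $\epsilon>0$. Choose a compact set of heights with probability at least $1-\epsilon$, near which the height density is positive and continuous. Let $\mathcal E$ be the set of configurations in the block such that:

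- all heights lie in this compact set;
- the spikes are at least $2n^{-3}$ from one another and from the cell boundaries.

Its conditional probability is at least $(1-\epsilon)^p/2$.

Within distance $n^{-3}/4$ of $\mathcal E$ in each coordinate, we have $|\zeta_i-\zeta_j|\ge cn^{-4}$. The formulas above then bound $b_j$, its gradient and the gradient of $\log c_j$ by a fixed power of $n$. The same is therefore true of the vector field and its first derivatives.

Let $\mathcal T$ be its flow for time $n^{-C_2}$, where $C_2$ is a large constant. On $\mathcal E$ this map is injective, moves each coordinate by at most $n^{-3}/4$, and has Jacobian at least $1/2$. It multiplies the conditional prior density by a factor of at least $e^{-\epsilon p}$. The mean signals of $\mu$ and $\mathcal T\mu$ differ by at most $\sigma$ in $L^2$. So the two laws of the data are at total variation distance less than $1/2$.

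Since $\sum_jA_j\dot\tau_j=1$ and every $\dot\tau_j$ is positive, some spike $j$ moves by at least $cn^{-C_2-1}$. Let $d_k$ be the distance $d$ for the window centred at an integer $k$. Take $k$ nearest to $\tau_j$, and use the test function $\min\{|t-\tau_j|,\,n^{-3}-|t-\tau_j|\}_+$. This gives

$$d_k(\mu,\mathcal T\mu)\ge c'n^{-C_2-1}>2\eta_n.$$

**5. Conclusion.** Given any estimate, let $\hat\mu_k$ be the same rule translated to the window at $k$. By stationarity, all these rules have the same unconditional probability $P_e$ of an error exceeding $\eta_n$.

For $\mu\in\mathcal E$ and the integer $k$ just found, Le Cam's two-point inequality shows that the error probabilities of $\hat\mu_k$ under $\mu$ and $\mathcal T\mu$ sum to at least $1/2$. Sum over the $O(n)$ possible values of $k$, integrate over $\mathcal E$, and change variables by $\mathcal T$ in the second term. Removing the conditioning, we obtain

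$$
Cn\,P_e\ge\{(1-\epsilon)e^{-\epsilon}\}^{C_1n}\,e^{-nC(\theta)-o(n)} .
$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

### Proof of Corollary 2.1

For the upper bound, fix $\lambda$ and take $n=\lfloor\lambda^{-1}\log(1/\sigma)\rfloor$. The point spread function enters the proof of Theorem 3.1 only through (5) and (10). Inequality (5) holds with the larger number $e^{-n\lambda}$ in place of $\sigma$. Inequality (10) holds for $w$ because $e^Q\le e^{nQ}$. So $E\,d\le\sigma^{I(\lambda)/\lambda-o(1)}$. By (4), $I(\lambda)/\lambda\to1/2$ as $\lambda\to\infty$.

For the lower bound, fix $p$ and let $r=\sigma^{1/(2p-1)}$. With probability at least $cr^p$, the interval $[0,r]$ contains exactly $p$ spikes. Write them as $\sum A_j\delta_{rx_j}$, and condition on all the others.

The map from $(A_j,x_j)_{j\le p}$ to the moments $\sum_jA_jx_j^k$, $0\le k\le2p-1$, has a nonsingular confluent Vandermonde Jacobian when the $x_j$ are distinct. Work near such a point at which the prior density is positive and continuous. Adding a small constant to the last moment defines a diffeomorphism $\mathcal T$ on an open set, and neither depends on $\sigma$.

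All derivatives of $w$ are in $L^2$, so Taylor's formula gives $\|w*(\mu-\mathcal T\mu)\|_2=O(r^{2p-1})=O(\sigma)$. Let $\varphi$ be 1-Lipschitz, compactly supported, and equal to a nonzero multiple of $x^{2p-1}$ on $[0,1]$. The test function $r\varphi(t/r)$ gives $d(\mu,\mathcal T\mu)\ge cr$. The two-point argument now yields

$$E\,d\ge cr^{p+1}=c\,\sigma^{(p+1)/(2p-1)}.$$

Let $p\to\infty$. ∎
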